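# COVARIANCE ROUTING INVERTS THE WEIGHTS IN REPULSIVE CAUSAL ATTENTION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To first order in the inverse temperature, causal attention is the sum of a prefix-mean term and a prefix-covariance term. Its stationary clustered measures admit arbitrary cluster weights, so stationarity does not determine the covariance. We ask which covariance the dynamics selects. For repulsive values the answer is $(TV)^{-1}/\operatorname{tr}(TV)^{-1}$, where $V$ is the value matrix and $T$ is a positive definite query–key matrix. For exact softmax at any fixed temperature and conditioning, every stable equilibrium of $L$ tokens in dimension $d$ has this covariance up to relative error $O(\sqrt{1/d+d/L})$. Hence, when $TV$ is far from symmetric, almost no long prompt converges. For the first-order model at high temperature, we determine the limit of almost every prompt in every dimension, for generic $V$ with $T=I$ and for non-scalar $T$ with $V=-I$. Long prompts form exactly $2d$ clusters. In the first case the clusters fill the eigenvector axes by water-filling. In the second they lie along conjugate directions of $T$.

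## 1 INTRODUCTION

In a decoder Transformer (Vaswani et al., 2017), each token is updated using the tokens that precede it. Treating depth as time gives a triangular particle system on the sphere (Geshkovski et al., 2023; Karagodin et al., 2024). When the value matrix is the identity, almost every prompt collapses to one point. When its spectrum is negative, the tokens repel one another. Karagodin et al. (2024) found such heads in a pretrained model, and their simulations show clouds of tokens around the top eigenspace of $V$.

Anonymous (2026) separates the causal drift into mean-driven alignment and covariance-driven routing, and constructs clustered measures at which both terms vanish. For diagonal weights, any antipodally symmetric measure on the coordinate axes is stationary. Every diagonal covariance of trace one therefore occurs at some equilibrium. This leads to our question:

> *When the tokens do not collapse, which prefix covariance does causal attention select?*

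### 1.1 Main Contributions

- We prove that stable equilibria of exact softmax have covariance approximately proportional to $(TV)^{-1}$ in high dimension and long contexts. The result needs no gradient structure, no commutation of the weights, and no smallness of the inverse temperature.
- We deduce an obstruction to convergence. If the antisymmetric part of $TV$ has Frobenius norm above a constant independent of the dimension, almost every sufficiently long prompt fails to converge.
- For the truncated dynamics with $T=I$, we prove that an antipodal eigenvector mixture forms from almost every prompt. We compute the population of each cluster in every prefix up to a bounded error.
- For the truncated dynamics with $V=-I$, we prove that the tokens build a $T$-conjugate basis. The cluster locations depend on the prompt, while the limiting covariance does not.

**Organization.** Section 2 defines the models. Section 3 treats exact softmax, and Section 4 treats cluster formation. Section 5 gives examples. Appendix A discusses earlier work, and Appendix B contains the proofs.

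## 2 CAUSAL ATTENTION WITH REPULSIVE VALUES

**Exact and truncated dynamics.** Let $d\ge2$, $\beta>0$ and $\mathsf P_x=I_d-xx^\top$. For constant matrices $V$ and $T=Q^\top K$, the tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$ evolve by

$$\dot x_\ell=\mathsf P_{x_\ell}\Big(\frac1{Z_\ell}\sum_{j\le\ell}e^{\beta x_\ell^\top Tx_j}Vx_j\Big),\qquad Z_\ell=\sum_{j\le\ell}e^{\beta x_\ell^\top Tx_j}.\tag{1}$$

Let $\nu_\ell=\ell^{-1}\sum_{j\le\ell}\delta_{x_j}$ be the prefix law, with mean $\bar x_\ell$ and covariance $\Sigma_\ell$. The truncated model of Anonymous (2026) is

$$\dot x_\ell=\mathsf P_{x_\ell}\big(V\bar x_\ell+\beta V\Sigma_\ell T^\top x_\ell\big).\tag{2}$$

A *prompt* is an initial configuration, and "almost every" refers to surface measure on $(\mathbb S^{d-1})^L$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Assumption 2.1.** The matrix $T$ is symmetric, $0\prec T\preceq I_d$, and $\|V\|\le1$. For some $\kappa\ge1$, the matrix $B=-TV$ satisfies $x^\top Bx\ge|x|^2/\kappa$ for all $x$.

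The two upper bounds can be arranged by rescaling $\beta$ and time. Neither $V$ nor $B$ has to be symmetric.

**The candidate covariance.** Put

$$\Sigma_*=\frac{B^{-1}}{\operatorname{tr}B^{-1}}=\frac{(TV)^{-1}}{\operatorname{tr}(TV)^{-1}}.$$

This is the unique matrix of trace one for which $V\Sigma_*T$ is scalar. Stationarity of a centered measure requires the projected routing field to vanish on its support. At $\Sigma_*$, that field vanishes on the whole sphere.

**Stability.** An equilibrium is *weakly stable* if its Jacobian has no eigenvalue with positive real part. For almost every prompt, a trajectory that converges has a weakly stable limit (Lemma B.1).

## 3 THE INVERSE-COVARIANCE LAW FOR EXACT SOFTMAX

Let $\delta=\min_{\lambda\in\mathbb R}\|B-\lambda I_d\|\le1$.

**Theorem 3.1 (Inverse-covariance law).** *Suppose Assumption 2.1 holds and $0<\beta\le b$. There is a constant $C$, depending only on $\kappa$ and $b$, such that every weakly stable equilibrium of (1) satisfies, for all $\ell\le L$,*

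$$|\bar x_\ell|^2\le C\Big(\frac{\delta}{d^2}+\frac1\ell\Big),\qquad \frac{\|\Sigma_\ell-\Sigma_*\|_F^2}{\|\Sigma_*\|_F^2}\le C\Big(\frac\delta d+\frac d{\beta\ell}\Big).\tag{3}$$

Thus $T$ and $V$ play equal roles in a long, high-dimensional context. The tokens do not concentrate near a top eigenvector of $V$. Their variance is spread over a number of directions proportional to $d$. Prefixes of length at least of order $d$ are necessary for this, since $\Sigma_\ell$ has rank less than $\ell$.

Weakly stable equilibria exist at every length when $V=-T$. In that case token $\ell$ descends the potential

$$z\mapsto\sum_{j<\ell}e^{\beta z^\top Tx_j}+\tfrac12e^{\beta z^\top Tz},$$

so one can choose successive minimizers on the sphere. Here $\Sigma_*\propto T^{-2}$, which can be any positive definite matrix of trace one.

When $\delta=0$, the same proof identifies the entire distribution in every dimension.

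**Corollary 3.2 (Isotropic product).** *Fix $d$, $\beta$ and weights satisfying Assumption 2.1, with $TV$ scalar. Along any sequence of weakly stable equilibria of (1) with $L\to\infty$, the laws $\nu_L$ converge weakly to the uniform measure.*

A covariance is symmetric, whereas $\Sigma_*$ need not be. The law can therefore be impossible to satisfy.

**Corollary 3.3 (Nonconvergence).** *Under the hypotheses of Theorem 3.1, there is $C'=C'(\kappa,b)$ with the following property. If*

$$\|TV-V^\top T\|_F^2>C'\Big(1+\frac{d^2}{\beta L}\Big),$$

*then (1) has no weakly stable equilibrium, and for almost every prompt the trajectory has no limit as $t\to\infty$.*

For symmetric $V$, the matrix on the left is the commutator of $T$ and $V$. Approximate commutation is then necessary for a positive-measure set of long prompts to settle.

## 4 FORMATION OF CLUSTERED MEASURES

For the truncated model we prove convergence itself in two standard families of weights. In both, the inverse-covariance law becomes exact as $\ell\to\infty$, in every dimension.

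### 4.1 Eigenvector Clusters and Water-Filling

Let $T=I_d$ and $V=-\operatorname{diag}(a_1,\dots,a_d)$, where $\kappa^{-1}\le a_1<\dots<a_d\le1$. Define

$$w_j(h)=\frac1\beta\Big(\frac h{a_j}-1\Big)_+,$$

and let the water level $\Lambda_\ell$ be the solution of $\sum_jw_j(\Lambda_\ell)=\ell$.

**Theorem 4.1 (Selected eigenvector mixture).** *Let $0<\beta\le1/(32\kappa)$ lie outside a countable set depending only on $V$. For every $L$ and almost every prompt, each token in (2) converges to one of $\pm e_1,\dots,\pm e_d$. Let $n_j(\ell)$ count the first $\ell$ limits that lie in $\{\pm e_j\}$. In the limit, for all $\ell\le L$,*

$$|n_j(\ell)-w_j(\Lambda_\ell)|\le4\kappa,\qquad|\bar x_\ell|\le\frac{2\kappa+1}\ell.$$

*Moreover, $n_j(\ell)=0$ if $\Lambda_\ell\le a_j-4\beta$, and $n_j(\ell)>0$ if $\Lambda_\ell>a_j+4\beta$. As $\ell\to\infty$, the limiting prefix laws converge to*

$$\sum_{j=1}^d\alpha_j\frac{\delta_{e_j}+\delta_{-e_j}}2,\qquad\alpha_j=\frac{a_j^{-1}}{\sum_ia_i^{-1}}.$$

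Theorem B.14 of Anonymous (2026) provides a simplex of stationary mixtures, and the dynamics selects one interior point of it. The axes are occupied successively along the prompt. Axis $j$ first appears at position

$$\frac1\beta\sum_{i<j}\Big(\frac{a_j}{a_i}-1\Big)+O(\kappa d).\tag{4}$$

A short context therefore shows two clusters on the top eigenvector axis, and a long context shows $2d$ clusters.

### 4.2 Conjugate Clusters

Now let $V=-I_d$ and $\kappa^{-1}I_d\preceq T\preceq I_d$. A *conjugate frame* is a list of unit vectors $u_1,\dots,u_d$ with $u_i^\top Tu_j=0$ for $i\ne j$. Write $q_i=u_i^\top Tu_i$, and let $n_i(\ell)$ count the first $\ell$ tokens that lie in $\{\pm u_i\}$.

**Theorem 4.2 (Conjugate directions).** *Let $0<\beta<1/(1+2\sqrt\kappa)$ and $L\ge2d$. For almost every prompt, (2) converges exponentially fast. The limit satisfies $x_{2r}=-x_{2r-1}$ whenever $2r\le L$, and for all $\ell\le L$,*

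$$|\bar x_\ell|\le\frac1\ell,\qquad\|\Sigma_\ell-\Sigma_*\|\le\frac{2\kappa+1}\ell.\tag{5}$$

1. *If $T$ is scalar, each successive complete block of $2d$ tokens consists of an orthonormal basis and its negatives.*
2. *Otherwise the limit has exactly $2d$ clusters. The vectors $u_i=x_{2i-1}$, $i\le d$, form a conjugate frame with $q_i/q_j$ irrational for $i\neq j$. For $r\ge d$, token $2r+1$ lies at $\pm u_i$, where $i$ is the unique minimizer of $n_i(2r)q_i$. The populations satisfy*
$$\Big|n_i(\ell)-\frac{\ell}{q_i\operatorname{tr}T^{-1}}\Big|\le2\kappa.$$

The two terms in (2) act in alternation. An odd token has a balanced prefix, so the covariance routes it to the least loaded direction. The mean then sends the next token to the antipode and restores the balance.

These clusters also occur without truncation.

**Proposition 4.3 (Exact softmax).** *Every configuration described by Theorem 4.2(2) is an equilibrium of (1) for all $\beta$. For sufficiently small $\beta>0$, depending on the configuration, all nearby prompts converge under (1) to configurations with $2d$ conjugate clusters satisfying (5).*

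## 5 WORKED EXAMPLES

**Successive birth of clusters.** Take $T=I_3$ and $V=-\operatorname{diag}(\frac13,\frac12,1)$ in Theorem 4.1. By (4), the second axis appears near position $1/(2\beta)$ and the third near $3/\beta$. The limiting masses of the axes are $\frac12,\frac13,\frac16$.

**Different clusters with the same covariance.** Take $V=-I_2$, $T=\operatorname{diag}(1,\frac12)$ and $x_1(0)=(\cos\phi,\sin\phi)$ in Theorem 4.2. The clusters lie along $\pm x_1(0)$ and $\pm(-\sin\phi,2\cos\phi)$. The first pair has limiting mass $2/(3+3\cos^2\phi)$. The limiting covariance is $\operatorname{diag}(\frac13,\frac23)$, independently of $\phi$.

**Symmetric weights without convergence.** For even $d$, let $T$ and $V$ be direct sums of $d/2$ copies of

$$\begin{pmatrix}1&0\\0&1/2\end{pmatrix}\qquad\text{and}\qquad-\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},$$

respectively. Assumption 2.1 holds with $\kappa=4$, and $\|TV-VT\|_F^2=d/64$. For any fixed $\beta$, Corollary 3.3 applies once $d$ and $L/d$ are large enough. The first token converges, but for almost every prompt some later token does not.

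## 6 CONCLUSION AND LIMITATIONS

In repulsive causal attention, stability pushes the prefix covariance toward the normalized inverse of $TV$. In the two families solved here, the truncated dynamics realizes that matrix by allocating tokens among antipodal clusters. When the inverse is too far from symmetric to be a covariance, exact softmax almost surely fails to converge.

**Limitation.** All results concern one head with constant weights at infinite depth. Theorem 3.1 constrains the limits of exact softmax but does not prove convergence when $TV$ is symmetric. We do not claim that its error term $\delta/d$ is optimal. The global $2d$-cluster theorems concern the truncated model, and their counterpart for exact softmax is local.

# Appendix

## A RELATED WORKS

**Clustering in causal attention.** Karagodin et al. (2024) prove collapse for $V=I$ by induction along the prompt. Their description of negative value spectra is conjectural. Nguyen et al. (2026) study two-cluster behavior under a block condition on $T$, and exhibit off-axis limits for a second token with negative values. Yi (2026) shows that $T$ can create stable off-axis clusters for positive $V$, including a three-token, three-cluster sink. Anonymous (2026) constructs stationary mixtures for (2) and makes no claim that they form.

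**Covariances and repulsive equilibria.** The closest precursor of our formula is the Gaussian analysis of Castin et al. (2025), without masking or normalization. When all matrices are symmetric and commute, their covariance equation gives $\Sigma(t)^{-1}=\Sigma(0)^{-1}+2\beta tB$. The Gaussian then shrinks to a point with asymptotic shape $B^{-1}$. On the sphere, Burger et al. (2025) and Kachaiev et al. (2026) study minimizers of the unmasked interaction energy, which corresponds to $V=-T$.

**Methods.** Testing stability through a trace is familiar from consensus on spheres (Markdahl et al., 2018; Geshkovski et al., 2023). The causal Jacobian blocks are recorded by Yi (2026). Summing a positive semidefinite kernel along a sequentially chosen list of points is the idea behind kernel herding (Chen et al., 2010). The expansion of an inverse in conjugate directions appears in Hestenes and Stiefel (1952). The Fischer inner product and water-filling are classical.

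**Contribution relative to prior work.** Theorem 3.1 applies to every weakly stable finite configuration, without Gaussianity or an energy principle. The causal convergence results above either end in at most two clusters or describe two or three tokens. Theorems 4.1 and 4.2 give almost-everywhere formation of $2d$ clusters in (2), with their populations, for all sufficiently long prompts.

## B MAIN THEORY

### B.1 Notation and dynamical tools

Write $A=-V$, so that $B=TA$. Assumption 2.1 gives $\|B^{-1}\|\le\kappa$ and $\|T^{-1}\|=\|AB^{-1}\|\le\kappa$. The Jacobians of (1) and (2) are block lower triangular. Weak stability therefore passes to each diagonal block.

**Lemma B.1.**

(a) *For a smooth flow on a compact manifold, the initial points converging to an equilibrium that is not weakly stable form a null set.*

(b) *Suppose $\dot x=f(x)+o(1)$ on the sphere, with $f$ smooth. The limit set $\Omega$ of $x$ is compact and invariant under the flow of $f$. If $\Omega$ contains finitely many equilibria, and some continuous function increases strictly along every nonconstant orbit in $\Omega$, then $x$ converges to an equilibrium.*

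(c) *Suppose $\dot x=\mathsf P_xDx+e(t)$ on the sphere, where $D$ is diagonalizable over $\mathbb R$ and $e$ decays exponentially. Then $x$ converges exponentially to an eigenvector of $D$.*

(d) *Let $\mathcal F$ be a smooth manifold of equilibria of a smooth flow. Suppose the Jacobian at each of its points has $\operatorname{codim}\mathcal F$ eigenvalues with negative real part. Then trajectories starting in a neighborhood of $\mathcal F$ converge to points of $\mathcal F$, and the limit map is $C^1$ there.*

*Proof.* Part (a) is the avoidance theorem for unstable fixed points of Lee et al. (2019), applied to the time-one map. Part (b) follows from Theorem 5.7 and Proposition 6.4 of Benaïm (1999), applied on the connected, internally chain transitive set $\Omega$. Part (d) is the stable foliation theorem for manifolds of equilibria (Fenichel, 1979; Falconer, 1983).

For (c), the vector $z=x\exp\int_0^t x^\top Dx$ solves $\dot z=(D+ex^\top)z$. Levinson's theorem for integrable perturbations (Eastham, 1989, Theorem 1.3.1) gives $z=e^{\sigma t}(v+o(1))$ with $Dv=\sigma v$ and $v\ne0$. Thus $y=e^{-\sigma t}z$ is a bounded solution of $\dot y=(D-\sigma I_d)y+O(e^{-\gamma t})$ for some $\gamma>0$. Each eigencoordinate of such a solution converges exponentially. ∎

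We discard the null set in (a) for each prefix length. For the remaining prompts, every convergent prefix has a weakly stable limit.

### B.2 A positive semidefinite kernel

Set $\rho(x)=x^\top Bx\in[\kappa^{-1},1]$, and define the symmetric kernel

$$G(x,y)=e^{\beta x^\top Ty}\Big[(d-1+\beta x^\top Ty)\,(Ax)^\top T(Ay)-\beta\rho(x)\rho(y)\Big].$$

For a probability measure $\nu$ on the sphere with mean $m$ and second moment $S$, put

$$\mathcal E(\nu)=\iint G\,d\nu\,d\nu,\qquad W=T^{1/2}AST^{1/2},\qquad\tau=\frac{\operatorname{tr}W}d=\frac1d\int\rho\,d\nu.$$

**Lemma B.2.** *For every such $\nu$,*

$$\mathcal E(\nu)\ge(d-1)|T^{1/2}Am|^2+\beta d\,\|W-\tau I_d\|_F^2.\tag{6}$$

*If $B$ is scalar and $\mathcal E(\nu)=0$, then $\nu$ is uniform.*

*Proof.* Let $\xi=T^{1/2}x$ and $\eta=T^{1/2}Ax$, so $\xi\cdot\eta=\rho(x)$. Define polynomial vector fields

$$\Phi_n(z)=\frac1{n!}\int\eta\,(z\cdot\xi)^n\,d\nu(x),\qquad n\ge0.$$

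Use the Fischer inner product $\langle p,q\rangle=(p(\partial)q)(0)$, summed over components for vector fields. It satisfies $\langle(z\cdot\xi)^n,(z\cdot\xi')^n\rangle=n!(\xi\cdot\xi')^n$. With primes denoting the second integration variable,

$$\|\Phi_n\|^2=\iint\frac{(\xi\cdot\xi')^n}{n!}\,\eta\cdot\eta',\qquad\|\operatorname{div}\Phi_n\|^2=\iint\frac{(\xi\cdot\xi')^{n-1}}{(n-1)!}\,\rho\rho'\quad(n\ge1).$$

Expanding the exponential in $G$ gives

$$\mathcal E(\nu)=\sum_{n\ge0}\beta^n\big[(d-1+n)\|\Phi_n\|^2-\|\operatorname{div}\Phi_n\|^2\big].$$

The adjoint of divergence is multiplication by $z$. Also, $\operatorname{div}(zq)=(d-1+n)q$ when $q$ is homogeneous of degree $n-1$. Completing the square yields

$$\mathcal E(\nu)=\sum_{n\ge0}\beta^n(d-1+n)\Big\|\Phi_n-\frac{z\operatorname{div}\Phi_n}{d-1+n}\Big\|^2.\tag{7}$$

Since $\Phi_0=T^{1/2}Am$ and $\Phi_1(z)=Wz$, the first two terms give (6).

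Now suppose $B$ is scalar and $\mathcal E(\nu)=0$. Then $\eta$ is a fixed positive multiple of $T^{-1/2}x$, and (7) makes each $\Phi_n(z)$ parallel to $z$. Substituting $y=T^{1/2}z$ shows that $\int x(y\cdot x)^n\,d\nu$ is parallel to $y$. Each polynomial $\int(y\cdot x)^{n+1}d\nu$ therefore has radial gradient and is rotation invariant. Moments determine $\nu$, so $\nu$ is rotation invariant. ∎

Taking $\nu=\delta_x$ shows in particular that $G(x,x)\ge0$.

### B.3 Stable equilibria of exact softmax

*Proof of Theorem 3.1.* **Step 1: one token.** Fix $i$, and write $x=x_i$ and $s_j=x^\top Tx_j$. Define

$$F(z)=\sum_{j<i}e^{\beta z^\top Tx_j}Ax_j+e^{\beta z^\top Tz}Az.$$

At equilibrium, $F(x)=\lambda x$ for some $\lambda$. The $i$-th diagonal Jacobian block is $-Z_i^{-1}(\mathsf P_xDF(x)-\lambda I)$ on $x^\perp$, where

$$DF(x)=\beta\sum_{j\le i}e^{\beta s_j}Ax_jx_j^\top T+e^{\beta s_i}(A+\beta Axx^\top T).$$

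Weak stability makes the trace of the block nonpositive. Hence

$$(d-1)\lambda\le\beta\sum_{j\le i}e^{\beta s_j}\big[\rho(x_j)-s_j\,x^\top Ax_j\big]+e^\beta(d-1+\beta).\tag{8}$$

To make the interaction symmetric, we multiply (8) by $\rho(x)\in(0,1]$ and evaluate the left side through

$$\rho(x)\lambda=(Bx)\cdot F(x)=\sum_{j\le i}e^{\beta s_j}(Ax)^\top T(Ax_j).$$

Adding $\beta\sum_{j\le i}e^{\beta s_j}s_j\,(Bx)\cdot Ax_j$ to both sides and rearranging gives

$$\sum_{j\le i}G(x,x_j)\le e^\beta(d-1+\beta)+\beta\sum_{j\le i}e^{\beta s_j}s_j\,(\mathsf P_xBx)\cdot Ax_j.\tag{9}$$

**Step 2: summation over the prefix.** Choose $B_0=B-\lambda_0I_d$ with $\|B_0\|=\delta$. Since $\mathsf P_xBx=\mathsf P_xB_0x$,

$$|(\mathsf P_xBx)\cdot Ay|\le|x^\top B_0^\top Ay|+\delta|x^\top Ay|.$$

Let $S,W,\tau$ refer to $\nu_\ell$. For every matrix $D$,

$$\iint(x^\top Dy)^2\,d\nu_\ell\,d\nu_\ell=\operatorname{tr}(DSD^\top S)\le\|D\|^2\|S\|_F^2.$$

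The kernel $G$ is symmetric with nonnegative diagonal, so $\ell^2\mathcal E(\nu_\ell)\le2\sum_{j\le i\le\ell}G(x_i,x_j)$. Sum (9) over $i\le\ell$, take absolute values in its last term, and apply Cauchy–Schwarz over all pairs $i,j\le\ell$. This gives

$$\mathcal E(\nu_\ell)\le\frac{2e^\beta(d-1+\beta)}\ell+4\beta e^\beta\delta\,\|S\|_F^2.\tag{10}$$

**Step 3: the moment bounds.** Put $\varepsilon=\|W-\tau I_d\|_F$. The identity $S-\tau B^{-1}=B^{-1}T^{1/2}(W-\tau I_d)T^{-1/2}$ and the bound $\tau\le1/d$ imply

$$\|S-\tau B^{-1}\|_F\le\kappa^{3/2}\varepsilon,\qquad\|S\|_F\le\kappa^{3/2}\varepsilon+\kappa/\sqrt d.\tag{11}$$

First use $\|S\|_F\le1$ in (10). By (6), $\varepsilon^2\le C(d^{-1}+(\beta\ell)^{-1})$. By (11), $\|S\|_F^2$ obeys a bound of the same form. Substituting that bound in (10) gives $\mathcal E(\nu_\ell)\le C(d/\ell+\beta\delta/d)$. A second use of (6), with $|m|\le\kappa|T^{1/2}Am|$, proves the mean estimate in (3) and

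$$\varepsilon^2\le C\Big(\frac\delta{d^2}+\frac1{\beta\ell}\Big).\tag{12}$$

Since $\operatorname{tr}S=1$, (11) gives $|1-\tau\operatorname{tr}B^{-1}|\le\sqrt d\,\kappa^{3/2}\varepsilon$. Also $\|\Sigma_*\|_F\ge d^{-1/2}$, because $\operatorname{tr}\Sigma_*=1$. Therefore

$$\|S-\Sigma_*\|_F\le2\sqrt d\,\kappa^{3/2}\varepsilon\,\|\Sigma_*\|_F.$$

Finally, $\|S-\Sigma_\ell\|_F^2=|\bar x_\ell|^4\le|\bar x_\ell|^2$. Together with (12), this proves (3). ∎

*Proof of Corollary 3.2.* With $\delta=0$, (10) gives $\mathcal E(\nu_L)\to0$. Since $G$ is continuous, every weak limit point has $\mathcal E=0$. Lemma B.2 shows that it is uniform. ∎

*Proof of Corollary 3.3.* Suppose a weakly stable equilibrium exists, and take $\ell=L$. Symmetry of $S$ and (11) give $\tau\|B^{-1}-B^{-\top}\|_F\le2\kappa^{3/2}\varepsilon$. We have $B^\top-B=B(B^{-1}-B^{-\top})B^\top$, $\|B\|\le1$ and $\tau\ge1/(\kappa d)$. Hence (12) implies

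$$\|B-B^\top\|_F^2\le4\kappa^5d^2\varepsilon^2\le C'\Big(1+\frac{d^2}{\beta L}\Big).$$

This contradicts the hypothesis. Lemma B.1(a) then gives nonconvergence. ∎

### B.4 Eigenvector clusters

Fix $\ell$, and write $x=x_\ell$, $M=\sum_{j<\ell}x_j$ and $H=\sum_{j<\ell}x_jx_j^\top$. Equation (2) is exactly

$$\ell\dot x=-\mathsf P_xA\big[\omega(M+x)+\beta HTx+\beta(x^\top Tx)x\big],\qquad\omega=1-\frac\beta\ell(M+x)^\top Tx.\tag{13}$$

Note that $|\omega-1|\le\beta$. If the first $\ell-1$ tokens converge, we call (13) with $M,H$ replaced by their limits the *limiting flow*. Token $\ell$ follows it up to an error bounded by a constant times the distance of the prefix from its limit.

*Proof of Theorem 4.1.* For a configuration on the coordinate axes with populations $n_j$, define the levels $h_j=a_j(1+\beta n_j)$. We prove by induction that each prefix converges to such a configuration, and that its sum $M$ and its levels satisfy:

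- **(I1)** $M=\pm ke_i$ for some $i$ and some integer $0\le k\le2\kappa+1$.
- **(I2)** If $n_j>0$ and $j'\ne j$, then $h_j+\beta a_j|M\cdot e_j|\le h_{j'}+4\beta$.

Both statements hold for the empty prefix. Assume them for the first $\ell-1$ tokens. The limiting flow is

$$\ell\dot x=-\mathsf P_x\big(\omega AM+\operatorname{diag}(r_j)x\big),\qquad r_j=a_j\big(\omega+\beta(n_j+1)\big)\in[h_j,h_j+2\beta].$$

**Step 1: a balanced prefix.** Suppose $k=0$. The $r_j$ are then independent of $x$. Each difference $r_j-r_{j'}$ is affine in $\beta$ with nonzero constant term. After excluding countably many $\beta$, the $r_j$ are distinct for all possible populations.

The limiting flow descends $\sum_jr_j(x\cdot e_j)^2$ and has only the equilibria $\pm e_j$. By Lemma B.1(a,b), the token converges to $\pm e_i$, where $r_i$ is minimal. Thus $h_i\le h_j+2\beta$ for all $j$. Adding the token makes the left side of (I2) for axis $i$ equal to $h_i+2\beta a_i\le h_j+4\beta$. The other left sides are unchanged, and no level decreases. Both invariants persist.

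**Step 2: convergence after an unbalanced prefix.** Suppose $k\ge1$. After a reflection, $M=ke_i$. Put $\mu=a_ik\ge1/\kappa$ and $c=x\cdot e_i$, so $\omega=1-\beta(1+kc)/\ell$. For $|c|<1$ and $j\ne i$, define

$$p_j=\frac{(x\cdot e_j)^2}{1-c^2},\qquad\bar r=\sum_{j\ne i}p_jr_j,\qquad g_j(c)=-\mu\omega+c(r_j-r_i),\qquad g=\sum_{j\ne i}p_jg_j(c).$$

Along the limiting flow,

$$\ell\dot c=(1-c^2)g,\qquad\ell\dot p_j=2p_j(\bar r-r_j),$$

$$\ell\dot g=(1-c^2)\,g\,\partial_cg-2c\sum_{j\ne i}p_j(r_j-\bar r)^2.\tag{14}$$

Write $g_j=-\mu+c(h_j-h_i)+\zeta_j(c)$, where

$$\zeta_j=\mu(1-\omega)+c(a_j-a_i)(\omega+\beta-1).$$

On $[-1,1]$, both $|\zeta_j|$ and $|\zeta_j'|$ are at most $\beta\mu+3\beta\le\mu/8$. By (I2), $\Delta:=\sum_jp_j(h_j-h_i)\ge-4\beta\ge-\mu/8$. If $g\ge-\mu/2$, then $c\Delta\ge3\mu/8$, which forces $c>0$ and $\Delta\ge3\mu/8$. We have shown that

$$g\ge-\mu/2\quad\Longrightarrow\quad c>0\ \text{ and }\ \partial_cg\ge\mu/4.\tag{15}$$

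We next check that there are finitely many equilibria. At an equilibrium other than $\pm e_i$, we have $g_j(c)=0$ whenever $p_j>0$. By (15), each $g_j$ has at most one zero in $[-1,1]$.

Suppose $g_j$ and $g_{j'}$ share a zero $c$. Then $r_j=r_{j'}$, so $\omega=\beta\omega_0$, where $\omega_0>0$ depends only on $a_j,a_{j'},n_j,n_{j'}$. The equation $g_j=0$ becomes

$$c\big[a_j(\omega_0+n_j+1)-a_i(\omega_0+n_i+1)\big]=\mu\omega_0.$$

This determines $c$ independently of $\beta$, and then $1=\beta(\omega_0+(1+kc)/\ell)$ determines $\beta$. We exclude these countably many values. The equilibria are now finite in number, and each lies on a coordinate circle through $e_i$.

Let $\Omega$ be the limit set of the actual token. If $-e_i\in\Omega$, the token converges to $-e_i$, since (15) gives $\ell\dot c\le-\frac\mu2(1-c^2)+o(1)$ for $c\le0$.

Suppose instead that $-e_i\notin\Omega$. By (14) and (15), $g$ decreases along the limiting flow whenever $-\mu/2\le g<0$. On any orbit that reaches $g<0$, the function $g$ thus stays below a negative constant, and the orbit converges to $-e_i$. Since $\Omega$ is closed and invariant, $g\ge0$ on $\Omega\setminus\{e_i\}$. Hence $c$ is nondecreasing along orbits in $\Omega$. If $c$ is constant and less than $1$ on a time interval, then $g=\dot g=0$ there. Equations (14) and (15) give $\dot p=0$, so the orbit is an equilibrium. Lemma B.1(b) now shows that the token converges.

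**Step 3: the possible limits.** An equilibrium with $|c|<1$ is linearly unstable along its invariant coordinate circle, because $(1-c^2)g_j'(c)>0$. The limit is therefore $\pm e_i$.

If the limit is $-e_i$, then $n_i$ increases by one and $k$ decreases by one. All left sides of (I2) are unchanged, so both invariants persist.

At $e_i$, the Jacobian block has eigenvalues $-g_j(1)/\ell$ for $j\ne i$. If this point is the limit, weak stability gives $g_j(1)\ge0$, and hence

$$h_i+(1-\beta)\mu\le h_j+2\beta\qquad(j\ne i).\tag{16}$$

The new left side of (I2) for axis $i$ is $h_i+\beta\mu+2\beta a_i\le h_j+4\beta$, so (I2) persists. For any $j\ne i$, either $n_j=0$ and $h_j\le1$, or $h_j\le h_i+4\beta$. In both cases $h_j-h_i\le1$. Then (16) gives $k\le\kappa(1+2\beta)/(1-\beta)\le2\kappa$, so (I1) persists. This completes the induction.

**Step 4: the populations.** For a prefix of length $\ell$, let $h=\min_jh_j\ge a_1$. Every level is at least $h$. By (I2), every occupied level is at most $h+4\beta$. Thus

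$$w_j(h)\le n_j(\ell)\le w_j(h+4\beta)\qquad\text{for all }j.$$

Summing over $j$ gives $h\le\Lambda_\ell\le h+4\beta$. It follows that $|n_j(\ell)-w_j(\Lambda_\ell)|\le4/a_j\le4\kappa$. The same inequalities give the criteria for empty and occupied axes, and (I1) gives the mean bound.

Once $\Lambda_\ell\ge a_d$, we have $w_j(\Lambda_\ell)=\alpha_j(\ell+d/\beta)-1/\beta$. By (I1), the populations of $e_j$ and $-e_j$ differ by at most $2\kappa+1$. This proves convergence to the stated mixture. Formula (4) follows from the occupancy criteria, since $\sum_jw_j$ is $(\kappa d/\beta)$-Lipschitz. ∎

### B.5 Conjugate clusters

*Proof of Theorem 4.2.* With $A=I_d$, equation (13) reduces to

$$\ell\dot x=-\mathsf P_x(\omega M+\beta HTx).$$

The matrix $HT$ is self-adjoint and positive semidefinite for the inner product $x^\top Ty$. We show by induction on $r$ that the first $2r$ tokens converge exponentially, that their limiting sum is zero, and that the spectrum of their matrix $HT$ lies in an interval of length $2$. This holds for $r=0$.

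**Step 1: odd tokens.** Since $M=0$, Lemma B.1(c) shows that token $2r+1$ converges exponentially to a unit eigenvector $u$ of $HT$. Let $\sigma$ be its eigenvalue. The Jacobian block has eigenvalues $\beta(\sigma-\sigma')/\ell$, where $\sigma'$ runs over the remaining eigenvalues of $HT$. By weak stability, $\sigma$ is the smallest eigenvalue.

Put $q=u^\top Tu\le1$. The matrix $uu^\top T$ is $q$ times the $T$-orthogonal projection onto $u$. Adding it to $HT$ once or twice leaves the spectrum in $[\sigma,\sigma+2]$.

**Step 2: even tokens.** For the next token, $M=u$ and the updated matrix is $HT=(\sigma+q)I_d+E$, with $Eu=0$. The matrix $E$ is $T$-self-adjoint with spectrum in $[-2,2]$, so $\|E\|\le2\sqrt\kappa$. Let $c=u\cdot x$ and $\gamma=1-\beta-2\beta\sqrt\kappa>0$. Since $|u-cx|=|x-cu|=\sqrt{1-c^2}$,

$$\ell\dot c=-\omega(1-c^2)-\beta(u-cx)\cdot E(x-cu)+o(1)\le-\gamma(1-c^2)+o(1).$$

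Therefore $c\to1$ or $c\to-1$. The Jacobian block at $\pm u$ is $\ell^{-1}(\pm\omega I-\beta\mathsf P_uE)$ on $u^\perp$. Its eigenvalues have real part at least $\gamma/\ell$ at $u$ and at most $-\gamma/\ell$ at $-u$. Weak stability selects $-u$. Convergence is exponential, since $-u$ is a hyperbolic sink and the forcing decays exponentially. This completes the induction.

**Step 3: the covariance.** For each limiting prefix of length $\ell$, the sum has norm at most one. Its matrix $H=\sum_{j\le\ell}x_jx_j^\top$ satisfies $\sigma T^{-1}\preceq H\preceq(\sigma+2)T^{-1}$ for some $\sigma$. Taking traces shows that $\ell/\operatorname{tr}T^{-1}\in[\sigma,\sigma+2]$. Hence

$$-2T^{-1}\preceq H-\ell\Sigma_*\preceq2T^{-1},$$

which proves (5). If $T$ is scalar, Step 1 makes each odd token orthogonal to the earlier pairs in its block, and $H$ is scalar after each complete block. This proves part 1.

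**Step 4: the clusters.** For $r<d$, the smallest eigenvalue of $HT=2\sum_{i\le r}u_iu_i^\top T$ is zero. Its eigenspace is the $T$-orthogonal complement of $u_1,\dots,u_r$. The first $d$ odd tokens therefore form a conjugate frame.

As long as all tokens lie in $\{\pm u_i\}$, the matrix $HT$ has eigenvectors $u_i$ with eigenvalues $n_iq_i$. If the ratios $q_i/q_j$ are irrational, these eigenvalues are distinct for $r\ge d$. Steps 1 and 2 then give the stated allocation rule. Step 3 gives $|n_iq_i-\ell/\operatorname{tr}T^{-1}|\le2$, which proves the population bound.

**Step 5: rational ratios have measure zero.** Consider the first $2d$ tokens. Let $\mathcal F$ be the set of equilibria $(u_1,-u_1,\dots,u_d,-u_d)$ arising from conjugate frames. It is diffeomorphic to $O(d)$ through

$$u_i=\frac{T^{-1/2}o_i}{|T^{-1/2}o_i|},\qquad q_i^{-1}=o_i^\top T^{-1}o_i,$$

where $(o_i)$ is an orthonormal basis. By Step 1, token $2i-1$ contributes $d-i$ zero eigenvalues to the Jacobian. All other eigenvalues have negative real part, by Steps 1 and 2. Since $\sum_i(d-i)=\dim\mathcal F$, Lemma B.1(d) applies.

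The limit map is the identity on $\mathcal F$, so it is a submersion near $\mathcal F$. Composing with the flow makes it a submersion on the whole basin. Preimages of null subsets of $\mathcal F$ are consequently null.

Finally, suppose $T$ is not scalar. For $i\ne j$ and rational $s>0$, the function $o_i^\top T^{-1}o_i-s\,o_j^\top T^{-1}o_j$ is analytic on $O(d)$. Take $o_i,o_j$ to be eigenvectors with distinct eigenvalues. In at least one of the two orders the value is nonzero, and changing the sign of a column reaches the other component of $O(d)$. The zero set is therefore null. A countable union over $i,j,s$ proves part 2. ∎

*Proof of Proposition 4.3.* In (1) with $V=-I_d$, the self-attention term is radial. Consider a token at $x=\pm u_i$, with preceding populations $n_j$. Its predecessors on the other axes have score zero and cancel in pairs. Thus $\sum_{j<\ell}e^{\beta x^\top Tx_j}x_j=\lambda x$, where

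$$\lambda=\begin{cases}n_i\sinh(\beta q_i),&\ell\text{ odd},\\(n_i-1)\sinh(\beta q_i)-e^{-\beta q_i},&\ell\text{ even}.\end{cases}$$

The configuration is therefore an equilibrium. The derivative of this sum in $x$ is diagonal in the conjugate frame, with eigenvalue $\beta n_jq_j$ on $u_j$ for $j\ne i$. The Jacobian block has eigenvalues $Z_\ell^{-1}(\lambda-\beta n_jq_j)$, $j\ne i$.

For small $\beta$, these eigenvalues are negative at every even token. They are also negative at every odd token beyond position $2d$, because $n_iq_i<n_jq_j$ there. The first $d$ odd tokens contribute $d(d-1)/2$ zero eigenvalues, and their other eigenvalues are negative.

Varying the frame while keeping all labels and signs fixed gives a manifold of equilibria of dimension $d(d-1)/2$. The allocation rule consists of finitely many strict inequalities, so it holds for nearby frames. By Lemma B.1(d), nearby prompts converge to these configurations. Step 3 above, which uses only the pairing and the allocation rule, gives (5). ∎
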